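# An Exchange Proof of the Error Bound for Monte Carlo Value Iteration with Macro-Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Macro-MCVI computes a policy graph for a partially observable problem by simulating macro-actions at sampled beliefs. The known proof of its error bound first develops dynamic programming for the underlying semi-Markov process. This paper gives a proof that needs none of that theory. We cut off an arbitrary policy after $m$ macro-actions and exchange its decisions, from last to first, for nodes that the algorithm has built. The only outside result used is Hoeffding's inequality. For finite action and observation spaces and bounded rewards, we obtain the bound of Lim, Hsu and Lee with the same constants, at all beliefs simultaneously. We make two conventions explicit: the backup discounts by the duration of a macro-action, and the initial graph has no more nodes than there are sampled beliefs. Examples show that the published bound can fail without either one. Larger initial graphs are covered by changing one logarithm.

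## 1 Introduction

Planning in a partially observable Markov decision process (POMDP) becomes hard when there are many states or when rewards lie many steps ahead. Monte Carlo Value Iteration (MCVI) [2] addresses the first difficulty by simulation. Macro-MCVI, due to Lim, Hsu and Lee [7], addresses the second by allowing actions that last several time steps. Its main guarantee [7, Theorem 4] bounds the error after $m$ rounds of backups by three terms, which account for sampling, coverage of the belief space, and the finite number of rounds.

The proof of this guarantee compares the algorithm with exact value iteration. It shows that the exact backup operator is a contraction, identifies the optimal value function with the operator's fixed point, proves that finite-horizon value functions are piecewise linear and convex, and derives a Lipschitz property. These facts are then combined with a sampling estimate, following [2].

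We instead compare the output directly with a competing policy. Consider a plan that follows the competitor for a while and then enters the policy graph. Its last decision before entering consists of a macro-action and a graph node for each observation. This is exactly the kind of object over which a backup optimizes, so the next graph contains a node that is almost as good. Using that node makes the plan enter the graph one decision earlier. After $m$ such exchanges, the plan starts in the graph.

The argument uses no operator on value functions, Bellman optimality equation or fixed point theorem. It also needs neither regularity of the optimal value function nor the existence of an optimal policy. It proves the published bound under the two conventions in the abstract, which we examine in Section 5.

## 2 Related Works

The closest works are those of Bai et al. [2] and Lim et al. [7], and we know of no other proof of this theorem. We keep their sampling argument, a union bound over the possible new nodes, and prove it in full as Lemma 2. Reweighted beliefs are also taken from [7].

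Pineau et al. [8] give a short analysis of point-based value iteration without sampling or macro-actions. Inequality (5) below is the estimate from their Lemma 1 with a sampling error added. The rest of their analysis relies on the $\alpha$-vector form of the exact backup, its contraction property, and the convergence of exact value iteration to the optimum. Adapting it would require these three facts for macro-actions, and the exchange argument removes that need.

Comparing policies one decision at a time is familiar from the performance difference lemma [6] and from policy search by dynamic programming [1]. Our contribution is to apply this idea to the successive policy graphs, where it replaces the dynamic programming theory. Lemma 1 is a macro-action version of a known property of finite state controllers (see [3]).

## 3 Policies and Plans with Macro-Actions

### 3.1 The Semi-Markov Model

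Let $S$ be a measurable state space, $\mathcal A$ and $\mathcal O$ finite sets of macro-actions and observations, and $\gamma\in(0,1)$ the discount factor. Performing $\mathbf a$ in state $s$ produces a duration $k\ge1$, a reward in $[-R_{\max},R_{\max}]$ at each of the $k$ time steps, an end state, and an observation $\mathbf o$. Given the past, their joint distribution depends only on $(s,\mathbf a)$. The discounted reward of every run lies in $[-M,M]$, where

$$M=\frac{R_{\max}}{1-\gamma}.$$

A *belief* is a probability distribution on $S$. As in [7], a *policy* $\pi$ maps beliefs to macro-actions, and beliefs are reweighted by the discount. Explicitly, start from a belief $b$. Let $T_j$, $s_j$ and $h_j$ be the elapsed time, the state and the observation sequence after $j$ macro-actions. For $h\in\mathcal O^j$, define a weight $w_h$ and a belief $b_h$ by

$$w_h\,b_h(E)=\mathrm E\big[\gamma^{T_j}\,\mathbf 1\{h_j=h,\ s_j\in E\}\big]\qquad\text{for measurable }E\subseteq S.$$

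Having observed $h$, the policy performs $\pi(b_h)$. Sequences with $w_h=0$ occur with probability zero and are omitted from sums. Since $T_j\ge j$,

$$\sum_{h\in\mathcal O^j}w_h=\mathrm E\big[\gamma^{T_j}\big]\le\gamma^j. \tag{1}$$

Let $V_\pi(b)$ be the expected discounted reward of $\pi$ from $b$, and let $V^*(b)=\sup_\pi V_\pi(b)$.

### 3.2 Policy Graphs and Plans

A *policy graph* $G$ has finitely many nodes. Each node carries a macro-action and has one outgoing edge for each observation. To run a node, perform its macro-action, follow the edge for the resulting observation, and repeat. Let $\alpha_v(s)$ be the expected discounted reward of running node $v$ from state $s$, and put

$$\alpha_v(b)=\int\alpha_v\,db,\qquad V_G(b)=\max_{v\in G}\alpha_v(b).$$

Fix $\pi$ and $b$. A *$j$-step plan into $G$* is a map $f:\mathcal O^j\to G$. It is executed by following $\pi$ for $j$ macro-actions and then running the node $f(h_j)$. Given the run up to that point, the expected remaining reward is $\gamma^{T_j}\alpha_{f(h_j)}(s_j)$. The plan therefore has value

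$$\rho_j+\sum_{h\in\mathcal O^j}w_h\,\alpha_{f(h)}(b_h), \tag{2}$$

where $\rho_j$, the expected discounted reward of the first $j$ macro-actions, does not depend on $f$. The plan agrees with $\pi$ for at least $j$ time steps, so

$$\text{the value of a $j$-step plan is within $2M\gamma^j$ of $V_\pi(b)$.} \tag{3}$$

The next lemma is needed only because $V^*$ is defined through belief-based policies. If the supremum ranges over all history-dependent strategies, it holds by definition.

**Lemma 1** *Every policy graph $G$ satisfies $V_G\le V^*$.*

*Proof.* For each belief $x$, choose a node $v(x)$ maximizing $\alpha_v(x)$, and let $\pi(x)$ be its macro-action. Fix $b$. By (2), $f(h)=v(b_h)$ is a best $j$-step plan into $G$. Call its value $W_j$. The node $v(b_h)$ begins by performing $\pi(b_h)$, so this plan behaves exactly like a $(j+1)$-step plan into $G$. Hence $V_G(b)=W_0\le W_1\le\cdots$. By (3), the sequence converges to $V_\pi(b)\le V^*(b)$. ∎

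## 4 The Error Bound for Macro-MCVI

### 4.1 MC-Backup

A *candidate* for $G$ is a possible new node $c=(\mathbf a,(v_{\mathbf o})_{\mathbf o\in\mathcal O})$, which performs $\mathbf a$ and moves to $v_{\mathbf o}\in G$ on observing $\mathbf o$. There are $|\mathcal A||G|^{|\mathcal O|}$ candidates. Adding candidates to $G$ leaves the values of the old nodes unchanged. MC-backup selects one candidate by simulation.

---

**Algorithm 1** MC-backup of $G$ at a belief $b$ with $N$ samples [2, 7].

1. For each $\mathbf a\in\mathcal A$, and independently for $i=1,\dots,N$:
   - Draw a state from $b$ and simulate $\mathbf a$. Record its discounted reward $R_i$, duration $k_i$ and observation $\mathbf o_i$.
   - From the end state, simulate each node $v\in G$. Record its discounted reward $X_{i,v}$.
2. Return a candidate $c=(\mathbf a,(v_{\mathbf o}))$ that maximizes the following score, computed from the samples for $\mathbf a$:

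$$\hat\alpha_c=\frac1N\sum_{i=1}^N\big(R_i+\gamma^{k_i}X_{i,v_{\mathbf o_i}}\big). \tag{4}$$

---

The choice of $v_{\mathbf o}$ affects only the terms with $\mathbf o_i=\mathbf o$. Step 2 can thus be carried out by maximizing separately for each observation and then over $\mathbf a$, which is how [7] presents it. The pseudocode there prints $\gamma$ where its model requires $\gamma^{k_i}$ (see Section 5).

Fix a finite nonempty subset $B$ of the belief space $\mathcal B$ and an initial graph $G_0$. Macro-MCVI forms $G_{t+1}$ by backing up $G_t$ at every point of $B$, with fresh samples, and adding the $|B|$ returned nodes to $G_t$. Write $V_m=V_{G_m}$.

Fix integers $m,N\ge1$, a failure probability $\tau\in(0,1)$, and a number $K\ge|G_0|+(m-1)|B|$. Thus $K$ bounds the size of every graph that is backed up. Set

$$\varepsilon=M\sqrt{\frac{2\big(|\mathcal O|\ln K+\ln(2|\mathcal A|)+\ln(|B|m/\tau)\big)}{N}}.$$

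We use Hoeffding's inequality [4] in the following form. The average of $N$ independent random variables in $[-M,M]$ differs from its expectation by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2M^2))$.

**Lemma 2** *With probability at least $1-\tau$, the following holds for all $t<m$ and $b'\in B$. The node $u$ returned by the backup of $G_t$ at $b'$ satisfies $\alpha_c(b')-\alpha_u(b')\le2\varepsilon$ for every candidate $c$ for $G_t$.*

*Proof.* Condition on $G_t$ and fix $b'$ and $c$. The terms of (4) are independent, and each is the discounted reward of one run of $c$ from $b'$. Hence

$$\Pr\big(|\hat\alpha_c-\alpha_c(b')|>\varepsilon \,\big|\, G_t\big)\le 2e^{-N\varepsilon^2/(2M^2)}=\frac{\tau}{|B|\,m\,|\mathcal A|\,K^{|\mathcal O|}}.$$

Sum over the candidates, average over $G_t$, and sum over the $|B|m$ backups. With probability at least $1-\tau$, every score is then accurate to within $\varepsilon$. In that case

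$$\alpha_c(b')\le\hat\alpha_c+\varepsilon\le\hat\alpha_u+\varepsilon\le\alpha_u(b')+2\varepsilon.\qquad∎$$

The same proof applies if $X_{i,v}$ is an average of several runs or an exact expectation. The terms of (4) remain independent, lie in $[-M,M]$, and have mean $\alpha_c(b')$.

### 4.2 The Exchange Argument

Let $\delta_B=\sup_{b\in\mathcal B}\min_{b'\in B}\|b-b'\|_1$, where $\|b-b'\|_1$ is the total mass of $|b-b'|$.

**Theorem 1** *Let $K\ge|G_0|+(m-1)|B|$. With probability at least $1-\tau$, every $b\in\mathcal B$ satisfies*

$$0\le V^*(b)-V_m(b)\le\frac{2R_{\max}}{(1-\gamma)^2}\sqrt{\frac{2\big(|\mathcal O|\ln K+\ln(2|\mathcal A|)+\ln(|B|m/\tau)\big)}{N}}+\frac{2R_{\max}}{(1-\gamma)^2}\delta_B+\frac{2\gamma^mR_{\max}}{1-\gamma}.$$

*If $|G_0|\le|B|$, for example if $G_0$ is a single node, then $K=|B|m$ is allowed and gives the bound of [7, Theorem 4].*

*Proof.* The left inequality is Lemma 1. For the right one, suppose that the event of Lemma 2 occurs, and fix any policy $\pi$ and belief $b$. Begin with any $m$-step plan into $G_0$. By (3), its value is at least $V_\pi(b)-2M\gamma^m$.

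Suppose we have a $(j+1)$-step plan $f$ into $G_t$, where $t=m-j-1$. After observing $h\in\mathcal O^j$, it performs $\pi(b_h)$ and then moves to $f(h\mathbf o)\in G_t$ on observing $\mathbf o$. In other words, it runs a candidate $c$ for $G_t$. Let $b'\in B$ be closest to $b_h$, and let $u\in G_{t+1}$ be the node returned by the backup of $G_t$ at $b'$. Since $|\alpha_c-\alpha_u|\le2M$ at every state,

$$\alpha_c(b_h)-\alpha_u(b_h)\le\alpha_c(b')-\alpha_u(b')+2M\|b_h-b'\|_1\le2\varepsilon+2M\delta_B. \tag{5}$$

Exchange $c$ for $u$ at every $h\in\mathcal O^j$ with $w_h>0$, and assign arbitrary nodes to the other sequences. The result is a $j$-step plan into $G_{t+1}$. Formula (2) applies both before and after the exchange, because candidates are nodes of an enlarged graph. By (1) and (5), the value drops by at most $\gamma^j(2\varepsilon+2M\delta_B)$.

Doing this for $j=m-1,\dots,0$ leaves a $0$-step plan into $G_m$, which is simply a node of $G_m$. Therefore

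$$V_m(b)\ge V_\pi(b)-2M\gamma^m-\frac{2\varepsilon+2M\delta_B}{1-\gamma}.$$

Take the supremum over $\pi$ and substitute the values of $M$ and $\varepsilon$. ∎

Each term of the bound pays for one operation in the proof. The first pays for choosing nodes from samples, the second for using a node at a belief other than the one where it was built, and the third for cutting off $\pi$.

If we keep the distances in (5) instead of bounding them by $\delta_B$, we get more. On the same event, for all $\pi$ and $b$,

$$V_\pi(b)-V_m(b)\le\frac{2\varepsilon}{1-\gamma}+2M\sum_{j<m}\sum_{h\in\mathcal O^j}w_h\min_{b'\in B}\|b_h-b'\|_1+2M\gamma^m.$$

It thus suffices for $B$ to be close, on discounted average, to the beliefs visited by one good policy. Related guarantees use covers of the optimally reachable beliefs [5] or weight beliefs by their depth [9].

## 5 Examples

We show that the two conventions cannot simply be dropped from the published statement. Both examples have one state, one observation, $\gamma=1/2$ and $R_{\max}=1$. Hence $|B|=1$ and $\delta_B=0$.

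**Discounting by duration.** Let $\mathbf a$ last one step and pay $3/4$. Let $\mathbf a'$ last two steps and pay $1$ and then $0$. Repeating $\mathbf a$ earns $3/2$, and repeating $\mathbf a'$ earns $4/3$. Let $G_0$ be a single node that repeats $\mathbf a'$.

If (4) used $\gamma$ in place of $\gamma^{k_i}$, both macro-actions would receive the same continuation term, and every backup would choose $\mathbf a'$. The error would remain at least $1/6$, although the bound tends to zero as $N=m\to\infty$.

**Size of the initial graph.** Take two one-step actions. The safe action pays $0$. The risky action pays $1$ with probability $1/4$ and $-1$ otherwise. Then $V^*=0$, and repeating the risky action has value $-1$. Let $G_0$ consist of $n$ risky nodes, each looping to itself, and let all runs be simulated independently. Fix $m=4$ and $\tau=1/2$, and choose $N$ so that the bound with $K=|B|m$ is below $1/2$. This choice does not depend on $n$.

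In any backup and for either action, the largest sample mean $\frac1N\sum_iX_{i,v}$ over $v\in G_0$ tends to $2$ in probability as $n\to\infty$. An added node that points into $G_0$ has a sample mean that is almost surely below $2$, with one of two distributions that do not depend on $n$. Induction over the four rounds shows that, with probability tending to one, every added node points into $G_0$. Then $V_4\le0+\frac12(-1)=-\frac12$, which violates the bound. With simulated runs, the size of $G_0$ must therefore be restricted or counted, as it is in Theorem 1.

## 6 Conclusions

The error bound for Macro-MCVI, with durations discounted and the initial graph counted, follows from Hoeffding's inequality and one exchange step repeated $m$ times. Durations enter the estimates only through the fact that $j$ macro-actions take at least $j$ time steps. The proof covers ordinary MCVI as the case in which every duration is one.

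## References

[1] J. A. Bagnell, S. Kakade, A. Y. Ng, and J. Schneider. Policy search by dynamic programming. In *Advances in Neural Information Processing Systems*, pages 831–838, 2003.

[2] H. Bai, D. Hsu, W. S. Lee, and V. A. Ngo. Monte Carlo value iteration for continuous-state POMDPs. In *Algorithmic Foundations of Robotics IX*, pages 175–191. Springer, 2011.

[3] M. Hauskrecht. Value-function approximations for partially observable Markov decision processes. *J. Artificial Intelligence Research*, 13:33–94, 2000.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. American Statistical Association*, 58(301):13–30, 1963.

[5] D. Hsu, W. S. Lee, and N. Rong. What makes some POMDP problems easy to approximate? In *Advances in Neural Information Processing Systems*, pages 689–696, 2007.

[6] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *Proc. Int. Conf. on Machine Learning*, 2002.

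[7] Z. W. Lim, D. Hsu, and W. S. Lee. Monte Carlo value iteration with macro-actions. In *Advances in Neural Information Processing Systems*, 2011. With supplementary material.

[8] J. Pineau, G. Gordon, and S. Thrun. Anytime point-based approximations for large POMDPs. *J. Artificial Intelligence Research*, 27:335–380, 2006.

[9] T. Smith and R. Simmons. Point-based POMDP algorithms: Improved analysis and implementation. In *Proc. Conf. on Uncertainty in Artificial Intelligence*, pages 542–549, 2005.
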